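\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\dpr}{d_{\mathrm{pr}}}
\newcommand{\qpr}{q_{\mathrm{pr}}}

\title{Shortest paths between CPDAGs are not local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The model-oriented distance between two completed partially directed acyclic graphs (CPDAGs) equals their skeleton difference plus twice the number of unavoidable detours. To compute it for confidence balls, \citet{kang} bound the detours using small local patterns. They also prune stray edges, which lie away from all differences between the graphs, stating that shortest paths never use them. We disprove this statement. Every shortest path may need a stray edge arbitrarily far from the differences. In the worst case on $p$ vertices, pruning multiplies the number of detours by $\Theta(p)$ and overstates the distance by $\Theta(p^2)$. Patterns of any fixed size can detect no detour when order $p^2$ detours are needed. The same construction shows that deciding whether even one detour is needed is coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, the distance has no polynomial-time approximation scheme and cannot be computed in polynomial time within an additive error $p^{2-\varepsilon}$, for any fixed $\varepsilon>0$. We also give a valid pruning rule based on ancestral closure.
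\end{abstract}

\maketitle

\section{Introduction}

Causal discovery from observational data typically determines a directed acyclic graph (DAG) only up to Markov equivalence. Its output is then a completed partially directed acyclic graph (CPDAG). Assessing such an estimate, or placing a confidence ball around it, calls for a distance between CPDAGs.

Model inclusion makes the CPDAGs on $p$ vertices a partially ordered set \citep{chickering02,tbc}. \citet{tgh} define the \emph{model-oriented distance} as the length of a shortest path in its Hasse diagram, and compute it by A$^\ast$ search. Each step of a path adds or deletes one adjacency. The adjacencies on which the two graphs disagree must be changed, and they are easy to count. The difficulty lies in the \emph{detours}, which are changes that must later be undone.

\citet{kang} use this distance to summarize the uncertainty of the PC algorithm by a confidence ball. Two of their tools for speeding up the search are local. The first is a lower bound on the number of detours, obtained from \emph{mismatches} that are detected on three or four vertices. The second is a pruning rule. Their Proposition~5 states that a shortest path never adds an edge, absent from both graphs, between two vertices that take part in no differing adjacency or v-structure. It is natural to ask how far such local reasoning can be taken.

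Several neighboring problems are known to be NP-hard. These include finding a DAG model with the fewest parameters that contains a given distribution \citep{chm}, or that contains several given DAG models \citep{pena}. Those results concern one optimal graph and do not describe paths between two graphs. In a different setting, \citet{marc} proves that distances in braid-move graphs are NP-hard to compute. He asks whether one can efficiently recognize the pairs that attain the trivial lower bound, and notes a resemblance to the Betweenness problem. We settle the corresponding question for CPDAGs by a reduction from that problem.

\subsection{Our contributions}

We first show that the pruning rule is false, and we find the order of its worst-case error. There are pairs of CPDAGs that need only two detours, but need $\Omega(p)$ detours once stray edges are forbidden. No larger order of loss is possible. For other pairs, pruning overstates the distance by $\Omega(p^2)$, which is the order of the diameter of the poset. The required stray edges can lie at any prescribed distance from the differences between the graphs. The smallest counterexample in our family has 56 vertices.

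We next show that no finite list of local patterns detects all detours. For every fixed pattern size, there are pairs that need $\Omega(p^2)$ detours although each restriction of that size needs none. On the positive side, the search can always be confined to the ancestral closure of the differences.

Finally, we prove that it is NP-complete to decide whether the distance equals the skeleton difference. The hardness holds with a constant multiplicative gap and an additive gap $p^{2-\varepsilon}$. It therefore limits every polynomial-time bound, local or not. \citet{kang} ask how much an early-stopped search can inflate the radius of a ball. On worst-case inputs, no polynomial-time method can keep the inflation below $p^{2-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$.

All the lower bounds come from one pair of DAGs on eight vertices. To pass between them without a detour, a certain new edge must be added before an unrelated old edge is deleted. If the rest of the graph joins these two edges into a directed cycle, a detour is unavoidable. The cheapest detour may lie anywhere on that cycle.

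Section~\ref{sec:background} fixes notation, and Section~\ref{sec:networks} presents the construction. Section~\ref{sec:local} treats the local search rules, and Section~\ref{sec:hard} gives the hardness results. The main proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Graphical preliminaries}

A \emph{v-structure} of a DAG is a triple $u\to w\leftarrow v$ with $u$ and $v$ nonadjacent. Markov equivalent DAGs are those that share their skeleton and v-structures \citep{vp}. We write $[\G]$ for the class represented by a CPDAG $\G$, and $d(\G_s,\G_t)$ for the model-oriented distance.

An edge $u\to v$ is \emph{covered} if $\Pa(v)=\Pa(u)\cup\{u\}$. A \emph{valid sequence} is a sequence of DAGs in which each step adds an edge, deletes an edge, or reverses a covered edge. We use the poset only through the following fact \citep{chickering95,chickering02}; see also \citet[Lemma~2]{kang}.

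\begin{fact}\label{fact:sequences}
Fix any $\D_s\in[\G_s]$ and $\D_t\in[\G_t]$. The paths from $\G_s$ to $\G_t$ in the Hasse diagram are exactly the sequences of classes visited by valid sequences from $\D_s$ to $\D_t$. Each addition or deletion is one step of the path, and covered reversals do not change the class.
\end{fact}

Our lower bounds repeatedly use the definition of a covered edge in the following form.
\begin{equation}\label{eq:R}
\text{When the edge $\{u,v\}$ is reversed, every other vertex is a parent of both $u$ and $v$ or of neither.}
\end{equation}

\subsection{Detours, mismatches and stray edges}

The notions in this subsection follow \citet{kang}. Let $\Delta$ be the set of pairs that are adjacent in exactly one of $\G_s$ and $\G_t$. A \emph{detour} is a step that deletes an adjacency of $\G_t$ or adds an adjacency absent from $\G_t$. A pair with no detour changes exactly once if it lies in $\Delta$, and never otherwise. Each detour is later undone, so
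\[
d(\G_s,\G_t)=|\Delta|+2q,
\]
where $q$ is the least number of detours on a path.

A \emph{mismatch} is a set of detour operations of which every path performs at least one. Thus a mismatch exists exactly when $q>0$. For $W\subseteq V$, let $\G|_W$ be the class of the induced DAG $\D[W]$, for any $\D\in[\G]$. We say that $W$ \emph{detects a detour} if every path from $\G_s|_W$ to $\G_t|_W$ has a detour. The mismatches used in the search of \citet[Appendix~D.2]{kang} all come from such sets with $|W|\le4$.

Let $V_\Delta$ consist of the vertices that lie in a pair of $\Delta$ or in a v-structure of exactly one of the two graphs. A \emph{disjoint stray edge} is a pair of vertices outside $V_\Delta$ that is adjacent in neither graph. We define the \emph{pruned distance}
\[
\dpr(\G_s,\G_t)=|\Delta|+2\qpr
\]
as the least length of a path that never adds such an edge. The path through the empty graph qualifies, so $d\le\dpr\le p(p-1)$. Proposition~5 of \citet{kang} would imply $\dpr=d$.

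\subsection{Restrictions and blow-ups}

We use a standard device to give edges different costs. Given positive integers $n_v$, the \emph{blow-up} of a DAG replaces each vertex $v$ by a \emph{block} $B_v$, a complete DAG on $n_v$ vertices in a fixed order. Each edge $u\to v$ is replaced by all edges from $B_u$ to $B_v$. A \emph{transversal} contains one vertex from each block.

\begin{lemma}\label{lem:blowup}
Let $\D_s$ and $\D_t$ be DAGs on the same vertex set.
\begin{enumerate}
\item[(a)] Restricting a valid sequence to a set $W$, and dropping repetitions, gives a valid sequence. Its additions, deletions and detours are those of the original sequence on pairs inside $W$.
\item[(b)] A valid sequence from $\D_s$ to $\D_t$ gives one between their blow-ups, in which each addition or deletion on $\{u,v\}$ is carried out on all $n_un_v$ pairs between $B_u$ and $B_v$. The set $V_\Delta$ of the blow-ups is the union of the blocks of the original $V_\Delta$.
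\item[(c)] A valid sequence between the blow-ups restricts, on every transversal, to a valid sequence from $\D_s$ to $\D_t$. On a uniformly random transversal, a given detour between distinct blocks $B_u$ and $B_v$ survives with probability $1/(n_un_v)$.
\end{enumerate}
\end{lemma}

We prove this lemma in Appendix~\ref{app:networks}.

\section{Switching networks}\label{sec:networks}

We now build pairs of DAGs for which avoiding detours is a scheduling problem. The results of this section are proved in Appendix~\ref{app:networks}.

\subsection{Switches}

\begin{definition}[Switch]
A \emph{switch} has two \emph{inputs} $a,b$ and six \emph{inner vertices} $v_1,\dots,v_6$. The inputs have no parents in the switch. The parents of the inner vertices in the source and target states are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $v_1$ & $v_2$ & $v_3$ & $v_4$ & $v_5$ & $v_6$\\
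\midrule
Source & $v_4$ & $a,v_1,v_4$ & $a,v_2,v_4$ & none & $b,v_4$ & $b,v_5$\\
Target & $a,v_2$ & $a,v_3$ & none & $b,v_3,v_5$ & $b,v_3,v_6$ & $v_3$\\
\bottomrule
\end{tabular}
\end{center}
The edge $b\to v_6$ is the \emph{early channel}, and $a\to v_1$ is the \emph{late channel}.
\end{definition}

Both states contain $a\to v_2$ and $b\to v_5$. Both contain the five edges $\{v_i,v_{i+1}\}$, with opposite orientations. The remaining eight edges are
\[
\begin{array}{ll}
\text{source only:} & a\to v_3,\quad v_4\to v_1,\quad v_4\to v_2,\quad b\to v_6,\\
\text{target only:} & b\to v_4,\quad v_3\to v_5,\quad v_3\to v_6,\quad a\to v_1.
\end{array}
\]
To \emph{run} a switch is to perform the following operations, none of which is a detour.
\begin{enumerate}
\item[1.] Add $a\to v_1$. Reverse $v_1\to v_2$ and then $v_2\to v_3$.
\item[2.] Delete $a\to v_3$, $v_4\to v_1$ and $v_4\to v_2$. Reverse $v_4\to v_3$.
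\item[3.] Add $b\to v_4$, $v_3\to v_5$ and $v_3\to v_6$. Reverse $v_4\to v_5$ and then $v_5\to v_6$.
\item[4.] Delete $b\to v_6$.
\end{enumerate}

\begin{lemma}[Running a switch]\label{lem:run}
These operations form a valid sequence from the source state to the target state. At no stage does the switch contain a directed path from $a$ to $v_6$ or from $b$ to $v_1$. The source state has no directed path from $a$ to $v_1$, and the target state has none from $b$ to $v_6$.
\end{lemma}

Both channels are present while the switch runs, although neither state contains both. We will see that this overlap is forced.

\subsection{Wires and networks}

Fix an integer $r\ge1$.

\begin{definition}[Wire]
A \emph{wire} from a vertex $o$ to a vertex $u$ is a directed path
\[
o\to c_1\to\cdots\to c_r\to x\to z\to y\to c_{r+1}\to\cdots\to c_{2r}\to u
\]
through $2r+3$ new vertices. Each of $c_1,\dots,c_{2r}$ and $x$ receives one more new parent, its \emph{pin}, which has no other neighbor. The vertices $x$ and $y$ are \emph{thin}. The other $4r+2$ new vertices, pins included, are \emph{thick}. The nonadjacent pair $\{x,y\}$ is the \emph{gap}.
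\end{definition}

A wire can be cut without deleting any of its edges:
\begin{equation}\label{eq:cut}
\text{add } x\to y,\qquad \text{reverse the covered edge } z\to y,\qquad \text{delete } x\to y.
\end{equation}
This leaves $x\to z\leftarrow y$, so the wire no longer carries a directed path. In a blow-up, the cost of \eqref{eq:cut} depends only on the sizes of the two thin blocks.

\begin{definition}[Network and safe order]
Take finitely many disjoint switches, and write $i^-$ and $i^+$ for the early and late channels of switch $i$. A \emph{network} is a directed graph $H$ on these channels such that every channel has an entering arc, and every directed cycle contains both an early and a late channel.

For each arc $(\gamma,\gamma')$ of $H$, attach a wire from the head of $\gamma$ to the tail of $\gamma'$. Let $\D_s(H)$ be the resulting graph with all switches in the source state, and let $\D_t(H)$ be the graph with all switches in the target state.

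A linear order $\prec$ of the switches is \emph{safe} for $H$, or for a subgraph of $H$, if each directed cycle of that graph contains channels $i^-$ and $j^+$ with $i\prec j$. The inequality is strict.
\end{definition}

\subsection{Analyzing a network}

A safe order lets us run the switches one at a time.

\begin{lemma}[Safe orders give paths]\label{lem:upper}
The graphs $\D_s(H)$ and $\D_t(H)$ are acyclic, and their set $V_\Delta$ contains only switch vertices. Suppose that $H$ has a safe order after a set $F$ of arcs is removed. Then there is a valid sequence from $\D_s(H)$ to $\D_t(H)$ whose only detours are two additions of the gap of each wire in $F$. There is another whose only detours are the deletion of one prescribed edge on the path of each wire in $F$.
\end{lemma}

For the converse, fix a valid sequence from $\D_s(H)$ to $\D_t(H)$. A wire is \emph{intact} if no detour acts on a pair containing one of its thick vertices, and its gap is added at most once. A switch is \emph{intact} if no detour acts on a pair of its vertices, and each of its inputs is the end of an intact wire. Let $\tau_i$ be the first step that reverses $\{v_3,v_4\}$ in switch $i$, with $\tau_i=\infty$ if there is none.

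\begin{lemma}[Paths give safe orders]\label{lem:lower}
Every intact switch $i$ has $\tau_i<\infty$. If all switches and wires of a directed cycle of $H$ are intact, then the cycle contains channels $i^-$ and $j^+$ with $\tau_i<\tau_j$.
\end{lemma}

Now choose positive integers $N,M,\ell$ with
\begin{equation}\label{eq:sizes}
2\ell<M\qquad\text{and}\qquad \ell M\le N^2.
\end{equation}
Blow up switch vertices to size $N$, thick vertices to size $M$, and thin vertices to size $\ell$. We call the CPDAGs of the two blow-ups the \emph{$(N,M,\ell)$-pair} of $H$. A \emph{gap edge} is a pair of vertices from the two thin blocks of one wire, one from each. By Lemmas~\ref{lem:blowup}(b) and~\ref{lem:upper}, each gap edge is a disjoint stray edge. Its endpoints are at distance more than $r$ from $V_\Delta$ in the union of the two skeletons.

\begin{proposition}\label{prop:network}
Suppose that $H$ has no safe order, and consider any path between the graphs of its $(N,M,\ell)$-pair.
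\begin{enumerate}
\item[(a)] The path has at least $2\ell^2$ detours. If it has exactly $2\ell^2$, then all of them add gap edges.
\item[(b)] If the path adds no gap edge twice, then it has at least $\ell M$ detours.
\end{enumerate}
\end{proposition}

\section{Limits of local search rules}\label{sec:local}

\subsection{Shortest paths that need stray edges}

Our counterexample is the network with one switch and the two arcs $1^+\to1^-$ and $1^-\to1^+$.

\begin{theorem}[Stray edges are needed]\label{thm:stray}
Let $r\ge1$, and let $N,M,\ell$ satisfy \eqref{eq:sizes}. There are CPDAGs $\G_s,\G_t$ on $p=8N+(8r+4)M+4\ell$ vertices with the following properties.
\begin{enumerate}
\item[(a)] $|\Delta|=8N^2$, $\quad d(\G_s,\G_t)=8N^2+4\ell^2$, \quad and $\quad\dpr(\G_s,\G_t)=8N^2+2\ell M$.
\item[(b)] Every detour of every shortest path adds a disjoint stray edge whose endpoints are at distance more than $r$ from $V_\Delta$ in the union of the skeletons.
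\item[(c)] Every path that adds no disjoint stray edge twice has length at least $\dpr(\G_s,\G_t)$.
\item[(d)] No set of at most $4r+5$ vertices detects a detour. Neither does the set of all vertices within distance $r$ of $V_\Delta$.
\end{enumerate}
\end{theorem}

We prove this theorem in Appendix~\ref{app:local}.

\subsection{Interpreting the theorem}

Three choices of parameters are of interest. In the second row $N\ge2$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Parameters & $p$ & $d$ & $\dpr$ & $q$ & $\qpr$\\
\midrule
$r=\ell=1$, $N=2$, $M=3$ & $56$ & $36$ & $38$ & $2$ & $3$\\
$\ell=1$, $M=N^2$ & $\le(8r+9)N^2$ & $8N^2+4$ & $10N^2$ & $2$ & $N^2$\\
$M=N=4\ell$ & $(32r+52)\ell$ & $132\ell^2$ & $136\ell^2$ & $2\ell^2$ & $4\ell^2$\\
\bottomrule
\end{tabular}
\end{center}
The first row already contradicts Proposition~5 of \citet{kang}. In the second row, pruning raises the number of detours from two to at least $p/(8r+9)$, and $\dpr/d\to5/4$. In the third row,
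\[
\dpr-d=\frac{p^2}{(16r+26)^2}.
\]
In that row the distance also exceeds $|\Delta|$ by the same amount. By part~(d), a mismatch bound assembled from sets of at most $4r+5$ vertices returns only $|\Delta|$.

The search of \citet{kang} may finish a pruned path by a down-up or up-down path, and the latter may contain stray edges. Such a completion adds each edge at most once. By part~(c), it does not recover the true distance.

The proof of their Proposition~5 removes all disjoint stray edges from a valid sequence. It checks that operations inside $V_\Delta$ stay valid, but does not check operations elsewhere. The reversal in \eqref{eq:cut} takes place outside $V_\Delta$ and is covered only because of the stray edge.

\subsection{What pruning can guarantee}

The next bound shows that the loss in the second row has the largest possible order.

\begin{proposition}\label{prop:matching}
For any two CPDAGs on $p\ge2$ vertices, $\qpr\le(p-1)q$.
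\end{proposition}

Among pairs on at most $p$ vertices with $q>0$, the largest value of $\qpr/q$ is therefore $\Theta(p)$. Since $\dpr\le p(p-1)$, the largest value of $\dpr-d$ is $\Theta(p^2)$.

An exact rule must account for directed paths that lead back to $V_\Delta$. The following one does.

\begin{theorem}[A valid pruning rule]\label{thm:rule}
Let $W\supseteq V_\Delta$, and suppose that neither $\G_s$ nor $\G_t$ has an edge $u\to w$ or $u-w$ with $u\notin W$ and $w\in W$. Then
\[
d(\G_s,\G_t)=d(\G_s|_W,\G_t|_W),
\]
and no shortest path adds or deletes an edge with an endpoint outside $W$.
\end{theorem}

Both results are proved in Appendix~\ref{app:local}. The smallest such $W$ is found by one graph search from $V_\Delta$, following parents and undirected neighbors in either CPDAG. By Theorem~\ref{thm:stray}, this search cannot be stopped at any fixed depth.

\section{Hardness of detecting detours}\label{sec:hard}

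One could hope to replace local patterns by a global test, such as a search for directed cycles. Networks with many switches rule this out, because finding a safe order is hard.

\begin{theorem}[Hardness]\label{thm:hard}
The following hold for an input pair of CPDAGs on $p$ vertices.
\begin{enumerate}
\item[(a)] Deciding whether $d=|\Delta|$ is NP-complete. Equivalently, deciding whether a mismatch exists is coNP-complete.
\item[(b)] There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish between
\[
d=|\Delta|\qquad\text{and}\qquad d\ge|\Delta|+\max\{\varepsilon_0|\Delta|,\ p^{2-\varepsilon}\}.
\]
\item[(c)] Deciding whether $\dpr=d$ is NP-hard.
\end{enumerate}
\end{theorem}

We prove this theorem in Appendix~\ref{app:hard}. The radius $\widehat r$ of a confidence ball is the largest distance from a center to a given collection of CPDAGs. Taking a collection with one member gives the last item below.

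\begin{corollary}\label{cor:hard}
Fix $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm does any of the following on all inputs:
\begin{enumerate}
\item[(a)] approximate the number of detours $q$ within any multiplicative factor, even one that depends on the input;
\item[(b)] return a value in $[d,(1+\varepsilon_0)d)$ when $d>0$;
\item[(c)] return a radius in $[\widehat r,\ \widehat r+p^{2-\varepsilon})$.
\end{enumerate}
\end{corollary}

Each such algorithm would separate the two cases of Theorem~\ref{thm:hard}(b). The exponent $2$ is best possible, since all distances are at most $p(p-1)$.

\section{Discussion}

We showed that the part of the graph on which two CPDAGs agree can determine both their distance and the location of every detour. The cause is acyclicity, which couples edge changes at distant places. This invalidates the pruning of disjoint stray edges, hides detours from patterns of any fixed size, and makes it hard to decide whether a detour exists.

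The coverage guarantees of \citet{kang} are unaffected, because an overestimated distance only enlarges the ball. What fails is the certificate of optimality, and replacing the stray-edge rule by Theorem~\ref{thm:rule} removes this source of error. Our results concern worst-case pairs. We do not claim that such pairs occur in their simulations or are typical outputs of perturbed PC. We also do not determine the smallest counterexample, or the supremum of $\dpr/d$, which we show is at least $5/4$.

\begin{thebibliography}{99}

\bibitem[Chickering(1995)]{chickering95}
Chickering, D.~M. (1995). A transformational characterization of equivalent Bayesian network structures. In \emph{Uncertainty in Artificial Intelligence}, 87--98.

\bibitem[Chickering(2002)]{chickering02}
Chickering, D.~M. (2002). Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research} 3, 507--554.

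\bibitem[Chickering et~al.(2004)]{chm}
Chickering, D.~M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. \emph{Journal of Machine Learning Research} 5, 1287--1330.

\bibitem[Chor and Sudan(1998)]{cs}
Chor, B. and Sudan, M. (1998). A geometric approach to betweenness. \emph{SIAM Journal on Discrete Mathematics} 11, 511--523.

\bibitem[Kang et~al.(2026)]{kang}
Kang, J., Mazumder, A., Lembo, G.~C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

\bibitem[Marc(2026)]{marc}
Marc, T. (2026). Computing distances in braid-move graphs, higher Bruhat orders, and oriented-matroid mutation graphs is NP-hard. arXiv:2610.03808.

\bibitem[Opatrny(1979)]{opatrny}
Opatrny, J. (1979). Total ordering problem. \emph{SIAM Journal on Computing} 8, 111--114.

\bibitem[Pe\~na(2011)]{pena}
Pe\~na, J.~M. (2011). Finding consensus Bayesian network structures. \emph{Journal of Artificial Intelligence Research} 42, 661--687.

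\bibitem[Taeb et~al.(2024)]{tbc}
Taeb, A., B\"uhlmann, P. and Chandrasekaran, V. (2024). Model selection over partially ordered sets. \emph{Proceedings of the National Academy of Sciences} 121.

\bibitem[Taeb et~al.(2025)]{tgh}
Taeb, A., Guo, F.~R. and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv:2511.10625.

\bibitem[Verma and Pearl(1990)]{vp}
Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In \emph{Uncertainty in Artificial Intelligence}.

\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:background} and~\ref{sec:networks}}\label{app:networks}

\begin{proof}[Proof of Lemma~\ref{lem:blowup}]
(a) Induced subgraphs of DAGs are acyclic. Intersecting parent sets with $W$ preserves the covering condition for an edge inside $W$. An operation on any other pair leaves the induced subgraph unchanged.

(b) The vertices of a v-structure in a blow-up lie in three different blocks, because two vertices of one block are adjacent and have the same other neighbors. The v-structures of the blow-up are thus exactly the copies of the original ones. This gives the claim about $V_\Delta$. It also shows that Markov equivalent DAGs have Markov equivalent blow-ups, which are joined by covered reversals by Fact~\ref{fact:sequences}. An addition or deletion is carried out one pair at a time. Each intermediate graph is a subgraph of the blow-up of a DAG, and so is acyclic.

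(c) A transversal induces the original DAG, so (a) applies. The two endpoints of the detour are selected independently, with probabilities $1/n_u$ and $1/n_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
At each reversal, the two endpoints have the same parents apart from the reversed edge. These parents are $\{a,v_4\}$ in stage~1, the empty set in stage~2, and $\{b,v_3\}$ in stage~3. Each added edge leaves a vertex that has no parents at that time, so it creates no cycle. The final parent sets are those of the target state.

Before $v_4\to v_3$ is reversed, no edge leaves $\{a,v_1,v_2,v_3\}$ and no edge leaves $\{b,v_5,v_6\}$. Afterwards, no edge leaves $\{a,v_1,v_2\}$ and no edge leaves $\{b,v_4,v_5,v_6\}$. Hence $a$ never reaches $v_6$, and $b$ never reaches $v_1$. Finally, $v_4$ is the only proper ancestor of $v_1$ in the source state, and $v_3$ is the only proper ancestor of $v_6$ in the target state.
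\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
\emph{Acyclicity.} Put each switch at some stage of its run, and allow some wires to be cut, either by \eqref{eq:cut} or by deleting an edge of their path. Call a late channel \emph{open} unless its switch is in the source state. Call an early channel open unless its switch is in the target state.

A directed cycle cannot stay inside one switch and cannot visit a pin. It therefore alternates between uncut wires and directed paths inside switches, each from an input to $v_1$ or $v_6$. By Lemma~\ref{lem:run}, each such path joins the two ends of an open channel. The graph is thus acyclic unless $H$ has a directed cycle whose channels are all open and whose wires are all uncut. Every cycle of $H$ has channels of both kinds, so $\D_s(H)$ and $\D_t(H)$ are acyclic.

\emph{The set $V_\Delta$.} Each pair of $\Delta$ lies in a switch. So does each v-structure centered at an inner vertex. Any other vertex has the same parents in both DAGs, and at most one of them is a switch vertex. The v-structures centered at that vertex therefore agree.

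\emph{The sequences.} Cut the wires in $F$ by \eqref{eq:cut}. Adding $x\to y$ creates no cycle, because $x\to z\to y$ is already present. Next run the switches one at a time in the safe order. Inner vertices have no parents outside their switch, so all reversals are still covered. While switch $k$ runs, open channels $j^+$ and $i^-$ satisfy $j\preceq k\preceq i$. By safety, no cycle of $H$ avoiding $F$ has all its channels open, so every graph is acyclic.

The graph reached is $\D_t(H)$ with the wires in $F$ cut. Performing \eqref{eq:cut} backwards on these wires leads to $\D_t(H)$. The only detours are the two additions of each gap. For the second sequence, cut each wire in $F$ by deleting the prescribed edge, and restore that edge at the end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $\D^{(h)}$ for the DAG after step $h$.

\emph{Step 1: an intact wire always carries a directed path.} No pair containing a thick vertex of the wire lies in $\Delta$. Hence each thick vertex keeps the same neighbors throughout.

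Let $c$ be a vertex of the wire that has a pin. Suppose that some edge at $c$ is reversed, and consider the first such step. Just before it, both the pin and the predecessor of $c$ on the wire are parents of $c$. The pin has no neighbor other than $c$. If the reversed edge is the pin edge, then the predecessor violates \eqref{eq:R}. Otherwise the pin violates \eqref{eq:R}. So no edge at $c$ is ever reversed.

It follows that the gap is never reversed, and that every edge of the wire other than $\{z,y\}$ keeps its orientation. Since $x\to z$ is always present, \eqref{eq:R} allows $\{z,y\}$ to be reversed only while $x$ and $y$ are adjacent. Thus $x\to z\to y$ is present until the gap is added, if it ever is. By acyclicity the gap is added as $x\to y$, and it keeps this orientation until it is deleted. It is not added again. So $\{z,y\}$ is not reversed after the deletion, and already has its final orientation $z\to y$. At all times there is a directed path from $x$ to $y$, and hence from the start of the wire to its end.

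\emph{Step 2: edges at the inputs of an intact switch.} Each input has the vertex $c_{2r}$ of an intact wire as a parent throughout. That vertex is never adjacent to an inner vertex. By \eqref{eq:R}, no edge between an input and an inner vertex is ever reversed.

The switch has no detours. Each of its adjacencies is therefore present throughout, or on an initial segment of the sequence, or on a final segment, according to the states that contain it. No other adjacency appears within the switch. Consequently each edge between an input and an inner vertex points away from the input whenever it is present. Also, each edge $\{v_h,v_{h+1}\}$ is reversed at least once.

\emph{Step 3: the channels of an intact switch overlap.} By Step~2, $\tau_i<\infty$. The vertex $a$ is never adjacent to $v_4$, and $b$ is never adjacent to $v_3$. By \eqref{eq:R}, the edge $a\to v_3$ is deleted before step $\tau_i$, and $b\to v_4$ is added after it.

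Consider a reversal of $\{v_2,v_3\}$. Since $a\to v_2$ is present, so is $a\to v_3$, and the reversal precedes $\tau_i$. Since $v_1$ is not adjacent to $v_3$, the vertex $v_1$ is not a parent of $v_2$ at that time. Hence $\{v_1,v_2\}$ was reversed earlier still. At that earlier step, \eqref{eq:R} and $a\to v_2$ force $a\to v_1$ to be present.

Now consider a reversal of $\{v_4,v_5\}$. Since $b\to v_5$ is present, so is $b\to v_4$, and the reversal follows $\tau_i$. Since $v_6$ is not adjacent to $v_4$, the vertex $v_6$ is not a parent of $v_5$ at that time. Hence $\{v_5,v_6\}$ is reversed later still. At that later step, \eqref{eq:R} and $b\to v_5$ force $b\to v_6$ to be present. Therefore
\begin{equation}\label{eq:overlap}
i^+\text{ is an edge of }\D^{(h)}\text{ for all }h\ge\tau_i,\qquad
i^-\text{ is an edge of }\D^{(h)}\text{ for all }h\le\tau_i.
\end{equation}

\emph{Step 4: the cycle.} Suppose that $\tau_j\le\tau_i$ for all channels $i^-$ and $j^+$ of the cycle. Let $h$ be the largest $\tau_j$ over its late channels. By \eqref{eq:overlap}, all its channels are edges of $\D^{(h)}$. By Step~1, the wires join them into a closed directed walk. This contradicts the acyclicity of $\D^{(h)}$.
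\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
Call a pair $\{u,v\}$ of vertices of $\D_s(H)$ \emph{heavy} if it contains a thick vertex or consists of two switch vertices. Condition \eqref{eq:sizes} gives $\ell<M$ and $\ell<N$, so $n_un_v\ge\ell M$ for every heavy pair. Represent the path by a valid sequence between the two blow-ups. Let $q_1$ count its detours between the blocks of a heavy pair, and let $q_2$ count its additions of gap edges.

Restrict the sequence to a transversal. Let $X_1$ and $X_2$ count the surviving detours of these two kinds. If $X_1=0$ and no gap is added twice, then all wires and switches are intact. By Lemma~\ref{lem:lower}, the distinct finite numbers $\tau_i$ then define a safe order, which is impossible. Hence $X_1+X_2/2\ge1$ on every transversal. Taking expectations with Lemma~\ref{lem:blowup}(c) gives
\[
\frac{q_1}{\ell M}+\frac{q_2}{2\ell^2}\ge1.
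\]
Since $\ell M>2\ell^2$, we obtain $q_1+q_2\ge2\ell^2$, with equality only if $q_1=0$. This proves (a). Under the hypothesis of (b), no restriction adds a gap twice. Then $X_1\ge1$ on every transversal, so $q_1\ge\ell M$.
\end{proof}

\section{Proofs for Section~\ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:stray}]
Let $H$ have one switch and the arcs $1^+\to1^-$ and $1^-\to1^+$. Take its $(N,M,\ell)$-pair. It has $8N+2\{(4r+2)M+2\ell\}$ vertices, and $|\Delta|=8N^2$. The network has no safe order, since $1\prec1$ is false. Removing either arc leaves no cycle.

By Lemmas~\ref{lem:upper} and~\ref{lem:blowup}(b), there is a path with $2\ell^2$ detours. Prescribing the edge $x\to z$ of one wire gives another path, with $\ell M$ detours and no disjoint stray edge. Proposition~\ref{prop:network} provides the matching lower bounds. It also gives (b) and (c), because gap edges are disjoint stray edges at distance more than $r$ from $V_\Delta$.

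For (d), the paths of the two wires have $4r+6$ internal blocks. Each set $W$ in (d) misses one of them entirely, say $B_c$. Apply Lemma~\ref{lem:upper} with a prescribed edge at $c$, and blow up. Every detour of the resulting sequence has an endpoint in $B_c$. By Lemma~\ref{lem:blowup}(a), its restriction to $W$ has no detour.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matching}]
Take a valid sequence with $q$ detours. It adds at most $q$ distinct disjoint stray edges. Form a set $X$ by choosing one endpoint of each. Every vertex of $X$ has degree at most $p-2$ in both skeletons.

Delete all source edges at $X$. Follow the restriction of the sequence to $V\setminus X$, keeping $X$ isolated. Then add all target edges at $X$. This sequence is valid and adds no disjoint stray edge. It has at most $d+2(p-2)q$ additions and deletions, so $\qpr\le q+(p-2)q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
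Choose $\D_s\in[\G_s]$ and $\D_t\in[\G_t]$. In both DAGs, every edge between $W$ and its complement points out of $W$. Take a valid sequence from $\D_s[W]$ to $\D_t[W]$ with $d(\G_s|_W,\G_t|_W)$ additions and deletions. Add to each of its graphs the edges of $\D_s$ whose heads lie outside $W$. This creates no cycle and changes no parent set in $W$. We obtain a valid sequence from $\D_s$ to a DAG $\D'$.

We check that $\D'\in[\G_t]$. The skeletons agree, since all pairs of $\Delta$ lie in $W$. Let $u-w-v$ be a path in this skeleton with $u$ and $v$ nonadjacent.
\begin{itemize}
\item If $w\in W$, then $w$ has the same parents in $\D'$ and $\D_t$.
\item If $w\notin W$ and $u,v\in W$, then the triple is a v-structure in both.
\item Otherwise, $w\notin W$ and none of the three pairs lies in $\Delta$. The triple is a v-structure in $\D'$ exactly when it is one in $\D_s$. Since $w\notin V_\Delta$, this holds exactly when it is one in $\D_t$.
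\end{itemize}
Hence $d(\G_s,\G_t)\le d(\G_s|_W,\G_t|_W)$. By Lemma~\ref{lem:blowup}(a), every path from $\G_s$ to $\G_t$ has at least $d(\G_s|_W,\G_t|_W)$ steps inside $W$. Equality follows, and a shortest path has no other steps.
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

An instance of \emph{Betweenness} consists of a finite set and $m$ triples $(i,j,k)$ of distinct elements. A linear order satisfies $(i,j,k)$ if it places $j$ between $i$ and $k$. We may assume that every element occurs in a triple.

\begin{fact}[\citealp{opatrny,cs}]\label{fact:between}
Deciding whether some order satisfies all triples is NP-complete. Moreover, for some constant $\delta>0$, it is NP-hard to distinguish such instances from those in which every order violates at least $\delta m$ triples.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The network.} Create one switch for each element. For each triple $(i,j,k)$, create four new auxiliary switches $i',k',i'',k''$ and the six directed cycles below. Each cycle is shown with the condition that safety imposes on it.
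\[
\begin{array}{ll@{\qquad\qquad}ll}
(i^-,\,i'^+) & i\prec i' & (i^+,\,i''^-) & i''\prec i\\
(k^-,\,k'^+) & k\prec k' & (k^+,\,k''^-) & k''\prec k\\
(j^+,\,i'^-,\,k'^-) & i'\prec j\text{ or }k'\prec j & (j^-,\,i''^+,\,k''^+) & j\prec i''\text{ or }j\prec k''
\end{array}
\]
Let $H$ be the union of these cycles. Each auxiliary channel lies on exactly one of them, and so has one entering and one leaving arc. Each listed cycle contains exactly one channel of an element switch. Hence the listed cycles are the only directed cycles of $H$. Each contains channels of both kinds, and every channel lies on one of them. So $H$ is a network.

The six conditions of a triple imply that one of $i,k$ precedes $j$ and one of them follows $j$. They therefore imply that the triple is satisfied. Conversely, suppose that an order of the elements satisfies all triples. Insert each auxiliary switch $i'$ after $i$ and before the next element. Insert each $i''$ before $i$ and after the previous element. Do the same for $k'$ and $k''$. All the conditions then hold. Thus $H$ has a safe order exactly when the instance is satisfiable. We use wires with $r=1$.

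\emph{Part (b).} Let $m_i$ be the number of triples that contain $i$. For an integer $L$ chosen below, blow up the vertices of element switch $i$ to size $L\lceil\sqrt{m_i}\rceil$, and all other vertices to size $L$. Since $\lceil\sqrt{m_i}\rceil^2\le4m_i$ and $\sum_im_i=3m$,
\[
|\Delta|\le8L^2(12m+4m)=128\,mL^2.
\]
If the instance is satisfiable, then Lemma~\ref{lem:upper} with $F=\varnothing$ and Lemma~\ref{lem:blowup}(b) give $d=|\Delta|$.

Suppose instead that every order violates at least $\delta m$ triples. Take a valid sequence between the blow-ups with $q$ detours, and restrict it to a transversal. Say that a surviving detour \emph{spoils} a triple if it acts inside one of the triple's seven switches, or on a pair containing a thin or thick vertex of one of the triple's wires. Both channels of each of these seven switches lie on the triple's six cycles. Hence all switches and wires of an unspoiled triple are intact. Order the switches by $\tau_i$, breaking ties at $\infty$ arbitrarily. By Lemma~\ref{lem:lower}, this order satisfies every unspoiled triple. So at least $\delta m$ triples are spoiled on every transversal.

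Now choose the transversal uniformly. A detour inside element switch $i$ survives with probability at most $1/(L^2m_i)$ and spoils $m_i$ triples. Any other detour survives with probability at most $1/L^2$ and spoils at most two triples. Taking expectations gives $\delta m\le2q/L^2$. Therefore
\[
d-|\Delta|=2q\ge\delta mL^2\ge\varepsilon_0|\Delta|,\qquad\text{where }\varepsilon_0:=\delta/128.
\]
Write $p=p_1L$, where $p_1$ is polynomial in $m$ and does not depend on $L$. Choose $L\ge(p_1^2/\delta)^{1/\varepsilon}$ of polynomial size. Then $p^\varepsilon\ge p_1^2/\delta$, and so $d-|\Delta|\ge\delta p^2/p_1^2\ge p^{2-\varepsilon}$. Fact~\ref{fact:between} now gives (b).

\emph{Part (a).} Hardness follows from (b). For membership in NP, a path of length $|\Delta|\le\binom p2$ is certified by listing, for each step, two DAGs that differ in one edge. Acyclicity, and Markov equivalence between consecutive steps and at the two ends, can be checked in polynomial time.

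\emph{Part (c).} Let $w$ be the number of arcs of $H$. Take its $(N,M,\ell)$-pair with $N=M=2w+1$ and $\ell=1$, which satisfies \eqref{eq:sizes}. If the instance is satisfiable, there is a path without detours, so $\dpr=d=|\Delta|$. Otherwise, apply Lemma~\ref{lem:upper} with $F$ the set of all arcs, together with Proposition~\ref{prop:network}(b). This gives
\[
d\le|\Delta|+4w<|\Delta|+2M\le\dpr.
\]
Hence $\dpr=d$ exactly when the instance is satisfiable.
\end{proof}

\end{document}
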